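# A Short Proof of the Sparsity and Error Bounds for Empirical Feature-Based Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Fan and Zhou (2016) proved that least squares regression on empirical kernel features, with a concave penalty on the coefficients, gives a sparse output and converges in the norm of the reproducing kernel Hilbert space. We give a short self-contained proof of their general theorem. The empirical spectrum is cut at one level, and a single inequality shows both that the coefficients below the cut vanish and that bias and noise are dominated by the bound for the shrinkage caused by the penalty. The only non-elementary probabilistic tool is McDiarmid's inequality. The argument also strengthens the theorem: three of the four terms in its error bound can be deleted, the penalty may jump at the origin, and the learning rates need no lower bounds on eigenvalues.

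**Keywords:** Sparsity, concave penalty, empirical features, reproducing kernel Hilbert space, spectral projection.

## 1. Introduction

A Mercer kernel $K$ on a compact metric space $X$, together with a probability measure $\rho_X$, determines a natural system of nonlinear features. Let $(\mathcal H_K,\|\cdot\|_K)$ be the reproducing kernel Hilbert space, and write $K_x=K(\cdot,x)$ and $\kappa^2=\max_xK(x,x)$. The operator $L_Kf=\int_Xf(x)K_x\,d\rho_X(x)$ is compact and positive on $\mathcal H_K$. It has an orthonormal eigenbasis $\{\phi_i\}$ with eigenvalues $\kappa^2\ge\lambda_1\ge\lambda_2\ge\cdots\ge0$, and we assume $\lambda_1>0$.

Given a sample $\mathbf z=\{(x_j,y_j)\}_{j=1}^m\subset X\times\mathbb R$ with inputs $\mathbf x$, the computable counterpart of $L_K$ is
$$L_K^{\mathbf x}f=\frac1m\sum_{j=1}^mf(x_j)K_{x_j}.$$
This operator is positive and has rank at most $m$. Its eigenvalues are denoted by $\lambda_1^{\mathbf x}\ge\lambda_2^{\mathbf x}\ge\cdots$. The members of a corresponding orthonormal eigenbasis $\{\phi_i^{\mathbf x}\}$, chosen measurably from $\mathbf x$, are the *empirical features*. (In finite dimension, eigenvalue and coefficient sequences are padded with zeros.) The estimator we study is $f^{\mathbf z}=\sum_ic_i^{\mathbf z}\phi_i^{\mathbf x}$, where
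$$c^{\mathbf z}\in\arg\min_{c\in\ell^2}\Big\{\frac1m\sum_{j=1}^m\Big(\sum_ic_i\phi_i^{\mathbf x}(x_j)-y_j\Big)^2+\gamma\sum_i\Omega(|c_i|)\Big\}.\tag{1}$$
Throughout, $\gamma>0$, and the penalty $\Omega:[0,\infty)\to[0,\infty)$ is concave, vanishes at $0$, and is not identically zero.

Empirical features come from kernel principal component analysis (Schölkopf et al., 1998). Penalizing the number of nonzero coefficients leads to the kernel projection machine (Blanchard et al., 2004), and the penalty $\Omega(c)=c$ was analyzed by Guo and Zhou (2012). General concave penalties were treated by Guo, Fan and Zhou (2016), cited below as [GFZ]. Their general result is [GFZ, Theorem 15], from which they derive the learning rates in their Theorems 4 and 5 and Corollaries 16 and 17. We reprove all five statements. Their minimax lower bound is a separate result and is not discussed here.

As in these works, the starting point is that (1) decouples. Put
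$$S_i^{\mathbf z}=\frac1{m\lambda_i^{\mathbf x}}\sum_{j=1}^my_j\phi_i^{\mathbf x}(x_j)\quad\text{if }\lambda_i^{\mathbf x}>0,\qquad S_i^{\mathbf z}=0\quad\text{otherwise}.$$

**Theorem 1** ([GFZ, Theorem 1]) *The solutions of (1) are the sequences whose $i$-th entry minimizes $h_i(c)=\lambda_i^{\mathbf x}(c-S_i^{\mathbf z})^2+\gamma\Omega(|c|)$ over $\mathbb R$ for every $i$.*

**Proof** For $f=\sum_ic_i\phi_i^{\mathbf x}$ we have $\frac1m\sum_jf(x_j)^2=\langle L_K^{\mathbf x}f,f\rangle_K=\sum_i\lambda_i^{\mathbf x}c_i^2$. In particular, features with $\lambda_i^{\mathbf x}=0$ vanish on $\mathbf x$, so $\frac1m\sum_jy_jf(x_j)=\sum_i\lambda_i^{\mathbf x}S_i^{\mathbf z}c_i$. The objective is therefore $\sum_ih_i(c_i)$ plus a constant. ■

## 2. Main Results on Sparsity and Learning Rates

We first state the conclusions for two standard types of eigenvalue decay. Both follow from the general theorem in Section 4. All results hold for every solution of (1).

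### 2.1 Concave penalties

The penalty influences the rates through its growth near the origin.

**Definition 2** ([GFZ, Definition 3]) *A number $q\in[0,1]$ is a concave exponent of $\Omega$ if, for some $C_\Omega^*>0$,*
$$\Omega(c)\le C_\Omega^*c^q,\qquad 0<c\le1.\tag{2}$$

For example, $c^q$ has exponent $q$, and the SCAD penalty (Fan and Li, 2001) has exponent $1$. We do not require continuity at the origin, so the indicator function of $(0,\infty)$ is allowed, with exponent $0$. We write
$$\omega=\Omega(1),\qquad C_\Omega=\max\big\{(C_\Omega^*)^{1/(2-q)},\,\omega\big\}.$$
The constant $C_\Omega$ is the one called $C_{\Omega,2}$ in [GFZ].

### 2.2 Polynomial and exponential eigenvalue decay

Let the sample be drawn independently from a Borel probability measure $\rho$ on $X\times\mathbb R$ with marginal $\rho_X$, where $|y|\le M$ almost surely. The regression function $f_\rho(x)=\mathbb E[y\mid x]$ is assumed to satisfy
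$$f_\rho=L_K^rg_\rho\quad\text{with }r>0,\ g_\rho\in\mathcal H_K.\tag{3}$$
For $0<\delta\le1$ set
$$\eta=\log\frac{4m}\delta>1,\qquad \nu=\max\{2,1+2r\},\qquad R=\kappa^{2r}\|g_\rho\|_K\ge\|f_\rho\|_K,$$
and
$$C_1=1+\frac{8(1+R)}{\omega}\big\{M^2+\kappa M+\kappa^2R(8^r+3r)\big\}.\tag{4}$$

**Theorem 3** *Let (2) and (3) hold, and let $\lambda_i\le Di^{-\alpha}$ for all $i$, where $D,\alpha>0$. Take*
$$\gamma=C_1(D/\lambda_1)^{1+r}\,\eta^{1+2r}\,m^{-(1+r)/\nu}.\tag{5}$$
*With probability at least $1-\delta$, we have $c_i^{\mathbf z}=0$ for all $i\ge m^{1/(\alpha\nu)}$, and*
$$\|f^{\mathbf z}-f_\rho\|_K\le C_2\,\eta^{2r+1/2}\,m^{-\theta},\qquad\theta=\frac r{(2-q)\nu}-\frac1{2\alpha\nu},$$
*where $C_2$ depends on neither $m$ nor $\delta$.*

**Theorem 4** *Let (2) and (3) hold, and let $\lambda_i\le D\beta^{-i}$ for all $i$, where $D>0$ and $\beta>1$. Take $\gamma$ as in (5). With probability at least $1-\delta$, we have $c_i^{\mathbf z}=0$ for all $i\ge\frac{\log(m+1)}{\nu\log\beta}$, and*
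$$\|f^{\mathbf z}-f_\rho\|_K\le C_2\,\eta^{2r+1}\,m^{-\theta},\qquad\theta=\frac r{(2-q)\nu},$$
*where $C_2$ depends on neither $m$ nor $\delta$.*

**Remark 5** For $r>1/2$ these are the rates of [GFZ, Theorems 4 and 5], obtained without their lower bounds on $\lambda_i$. Corollaries 16 and 17 of [GFZ] cover all $r>0$ and assume $\lambda_i\ge D_1i^{-\alpha_1}$ or $\lambda_i\ge D_1\beta_1^{-i}$, with $\alpha_1\ge\alpha$ or $\beta_1\ge\beta$. Their rate exponents are at most
$$\frac{1+r-\alpha_1/\alpha}{(2-q)\nu}-\frac1{2\alpha\nu}\qquad\text{and}\qquad\frac{1+r-\log\beta_1/\log\beta}{(2-q)\nu},$$
respectively. So Theorems 3 and 4 contain both corollaries, and improve the exponents when $\alpha_1>\alpha$ or $\beta_1>\beta$.

### 2.3 Connections to earlier proofs and to spectral algorithms

The proof in [GFZ] is the only earlier one known to us for general concave penalties. It controls the empirical coefficients of $f_\rho$ twice. For sparsity, their Lemma 20 expands one eigenbasis in the other, with separate arguments for $r<1/2$ and $r\ge1/2$. For the error, a second estimate is imported from Guo and Zhou (2012). The proof also uses a Hoffman–Wielandt type inequality and two auxiliary transforms of $\Omega$. It ends with four error terms, each of which is estimated in each application.

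Here one bound for a spectral projection (Lemma 12) replaces both coefficient estimates. The Hoffman–Wielandt inequality and the transforms are not needed. The main observation is that the inequality which produces sparsity also absorbs the bias and the noise into the first error term.

The individual ingredients have precedents. The subadditivity argument in Lemma 7(b) and the coordinatewise noise bound in Lemma 11 are taken from [GFZ, Theorem 13 and Lemma 19]. The concentration argument for $L_K^{\mathbf x}$ is standard (see Zwald and Blanchard, 2006).

Bias bounds like Lemma 12 are familiar for spectral cut-off (Bauer et al., 2007; Dicker et al., 2016; Blanchard and Mücke, 2018), where they are usually derived from operator monotonicity and perturbation bounds for operator powers. Wahl (2018) bounds such a bias through the excess risk of principal component analysis. We use only the Hölder and Young inequalities. The idea of estimating a projected fractional power by the moment inequality comes from projection methods for ill-posed problems (Plato and Vainikko, 1990). A related family of sparse estimators, soft-thresholded spectral algorithms, is studied by Guo, Xiang, Guo and Zhou (2017).

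## 3. Properties of Concave Penalties

This section records the facts about $\Omega$ that we need and applies them to the univariate problem of Theorem 1.

**Proposition 6** *The function $\Omega$ is nondecreasing and subadditive, and $\omega>0$. Moreover, $\Omega(c)\ge\omega\min\{c,1\}$ for $c\ge0$, and $\Omega(c)\le\omega c$ for $c\ge1$.*

**Proof** A concave function that drops between two points tends to $-\infty$, so $\Omega$ is nondecreasing. Concavity and $\Omega(0)=0$ make $\Omega(c)/c$ nonincreasing. These two facts give the stated bounds, and show that $\omega=0$ would force $\Omega\equiv0$. For subadditivity, add the inequalities $\Omega(a)\ge\frac a{a+b}\Omega(a+b)$ and $\Omega(b)\ge\frac b{a+b}\Omega(a+b)$, valid for $a,b>0$. ■

**Lemma 7** *Let $\lambda\ge0$ and $S\in\mathbb R$, and let $c$ minimize $h(u)=\lambda(u-S)^2+\gamma\Omega(|u|)$.*

*(a) If $2\lambda|S|<\omega\gamma$ and $\lambda S^2<\omega\gamma$, then $c=0$.*

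*(b) If $\lambda>0$, then $|c-S|\le C_\Omega\max\{(\gamma/\lambda)^{1/(2-q)},\gamma/\lambda\}$.*

**Proof** (a) From $h(c)\le h(0)$ we get
$$\omega\gamma\min\{|c|,1\}\le\lambda S^2-\lambda(c-S)^2\le\min\{2\lambda|S||c|,\ \lambda S^2\}.$$
If $c\ne0$, the hypotheses make the right side strictly smaller than the left.

(b) Let $d=|c-S|$. From $h(c)\le h(S)$ and Proposition 6,
$$\lambda d^2\le\gamma\big(\Omega(|S|)-\Omega(|c|)\big)\le\gamma\Omega(d).$$
Hence $d^{2-q}\le C_\Omega^*\gamma/\lambda$ if $0<d\le1$, and $d\le\omega\gamma/\lambda$ if $d>1$. ■

## 4. General Sparsity and Error Bounds

The general result makes no assumption on the decay of the eigenvalues.

**Theorem 8** *Let (2) and (3) hold. Let $0<\delta\le1$, $p\in\mathbb N$ and $\max\{\lambda_p/\lambda_1,m^{-1/2}\}\le t\le1$, and put $s=4\kappa^2t\sqrt\eta$. Suppose that*
$$\gamma\ge C_1\Gamma,\qquad\text{where }\ \Gamma=\eta^{1+r}\max\big\{t^{1+r},\sqrt{t/m}\big\}.\tag{6}$$
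*Then with probability at least $1-\delta$, we have $c_i^{\mathbf z}=0$ for all $i\ge p$, and*
$$\|f^{\mathbf z}-f_\rho\|_K\le C_\Omega\sqrt p\,\Big\{\Big(\frac\gamma s\Big)^{\frac1{2-q}}+\frac{2\gamma}s\Big\}.\tag{7}$$

The complete proof is in Appendix A. It has three steps.

*Step 1.* Cut the empirical spectrum at $s$. Fewer than $p$ eigenvalues lie above the cut. If $\sigma$ is the noise level and $\tau$ is the norm of the part of $f_\rho$ below the cut, then (6) makes $\sigma^2+\sigma\sqrt s+s\tau$ small compared with $\gamma$.

*Step 2.* By this inequality and Lemma 7(a), all coefficients below the cut vanish.

*Step 3.* Divided by $s$, the same inequality bounds bias and noise by a multiple of $\gamma/s$. Lemma 7(b) accounts for the rest of the error.

We now recover the theorem of Guo, Fan and Zhou.

**Corollary 9** (strengthened form of [GFZ, Theorem 15]) *Let (2) and (3) hold, let $0<\delta\le1$ and $1\le p\le m$, and put $t=\max\{\lambda_p/\lambda_1,m^{-1/2}\}$. Suppose that*
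$$\gamma\ge\begin{cases}C_1\eta^{1+2r}\,t^{1+r},&0<r\le\frac12,\\[2pt] C_1\eta^{1+2r}\max\big\{(\lambda_p/\lambda_1)^{r+1/2},m^{-1/2}\big\}\sqrt t,&r>\frac12.\end{cases}\tag{8}$$
*Then with probability at least $1-\delta$, we have $c_i^{\mathbf z}=0$ for all $i\ge p$, and*
$$\|f^{\mathbf z}-f_\rho\|_K\le C_\Omega\sqrt p\,\Big\{\Big(\frac{2\gamma}{\lambda_p}\Big)^{\frac1{2-q}}+\frac{2\gamma}{\lambda_p}\Big\},\tag{9}$$
*where the right side is read as $+\infty$ if $\lambda_p=0$.*

**Proof** The number $\max\{t^{r+1/2},m^{-1/2}\}$ equals $t^{r+1/2}$ when $r\le1/2$, and equals $\max\{(\lambda_p/\lambda_1)^{r+1/2},m^{-1/2}\}$ when $r>1/2$. In both cases (8) reads $\gamma\ge C_1\eta^r\Gamma$, which implies (6). Since $s\ge\kappa^2t\ge\lambda_p$, (7) implies (9). ■

Condition (8) is condition (24) of [GFZ], with (4) as the value of the constant $C_1\ge1$. As their theorem requires, this constant does not depend on $\gamma$, $p$, $\delta$ or $m$. Their error bound (25) is the right side of (9) plus the three nonnegative terms
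$$\|g_\rho\|_K\lambda_p^r+C_3\frac{\sqrt p\,\eta}{\sqrt m}\lambda_p^{\min\{-1/2,\,r-1\}}+C_4\lambda_p^{\min\{r-1,0\}}\Big(\sum_{i>p}\lambda_i^{2\max\{r,1\}}\Big)^{1/2}.$$
Thus Corollary 9 proves their theorem over its whole range of parameters.

One further computation gives both results of Section 2.

**Corollary 10** *Let (2) and (3) hold. Suppose that $D\ge\lambda_1$ and $\lambda_p\le Dm^{-1/\nu}$, and take $\gamma$ as in (5). With probability at least $1-\delta$, we have $c_i^{\mathbf z}=0$ for all $i\ge p$, and*
$$\|f^{\mathbf z}-f_\rho\|_K\le3BC_\Omega\sqrt p\;\eta^{2r+1/2}\,m^{-\frac r{(2-q)\nu}},\qquad B=\max\Big\{1,\frac{C_1(D/\lambda_1)^{1+r}}{4\kappa^2}\Big\}.$$

**Proof** Take $t=\min\{1,(D/\lambda_1)m^{-1/\nu}\}$. Then $t\ge\lambda_p/\lambda_1$ and $t\ge m^{-1/\nu}\ge m^{-1/2}$. Also $t^{1+2r}\ge1/m$, so $\Gamma=\eta^{1+r}t^{1+r}$ and (5) implies (6). Finally, $\gamma/s\le B\eta^{2r+1/2}m^{-r/\nu}$. Insert this into (7) and use $1/(2-q)\le1$. ■

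**Proof of Theorems 3 and 4** Either decay assumption gives $D\ge\lambda_1$. For Theorem 3, apply Corollary 10 with $p=\lceil m^{1/(\alpha\nu)}\rceil\le2m^{1/(\alpha\nu)}$. For Theorem 4, apply it with $p=\big\lceil\frac{\log(m+1)}{\nu\log\beta}\big\rceil\le\big(1+\frac1{\nu\log\beta}\big)\eta$. In both cases $\lambda_p\le Dm^{-1/\nu}$. ■

## Appendix A. Proof of Theorem 8

We abbreviate $L=L_K$, $T=L_K^{\mathbf x}$ and $a_i=\langle f_\rho,\phi_i^{\mathbf x}\rangle_K$, and write $\|\cdot\|$ for the operator norm. Set
$$\varepsilon=3\kappa^2\sqrt{\eta/m},\qquad\sigma=2M\sqrt{\eta/m}.$$

Two lemmas are needed. The first uses the inequality of McDiarmid (1989): if $F$ is a function of $m$ independent variables, and changing the $j$-th variable changes $F$ by at most $b_j$, then
$$\mathbb P\Big\{F-\mathbb EF>\Big(\frac\eta2\sum_jb_j^2\Big)^{1/2}\Big\}\le e^{-\eta}.$$

**Lemma 11** *With probability at least $1-\delta$,*
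$$\|L-T\|\le\varepsilon\qquad\text{and}\qquad\sqrt{\lambda_i^{\mathbf x}}\,|S_i^{\mathbf z}-a_i|\le\sigma\quad\text{for all }i.\tag{10}$$

**Proof** The operator $T$ is the average of the independent operators $\langle\cdot,K_{x_j}\rangle_KK_{x_j}$, which have mean $L$ and Hilbert–Schmidt norm at most $\kappa^2$. So $F=\|L-T\|_{HS}$ satisfies $\mathbb EF^2\le\kappa^4/m$ and admits $b_j=2\kappa^2/m$. Outside an event of probability at most $e^{-\eta}$,
$$\|L-T\|\le F\le\kappa^2(1+\sqrt{2\eta})/\sqrt m\le\varepsilon.$$

Now condition on $\mathbf x$ and let $\lambda_i^{\mathbf x}>0$. Since $\lambda_i^{\mathbf x}a_i=\langle Tf_\rho,\phi_i^{\mathbf x}\rangle_K$,
$$\sqrt{\lambda_i^{\mathbf x}}\,(S_i^{\mathbf z}-a_i)=\sum_{j=1}^mw_j\big(y_j-f_\rho(x_j)\big),\qquad w_j=\frac{\phi_i^{\mathbf x}(x_j)}{m\sqrt{\lambda_i^{\mathbf x}}},\qquad\sum_jw_j^2=\frac1m.$$
This sum has conditional mean zero and admits $b_j=2M|w_j|$. Its absolute value therefore exceeds $\sigma$ with probability at most $2e^{-\eta}$. At most $m$ indices have $\lambda_i^{\mathbf x}>0$, so (10) fails with probability at most $(2m+1)e^{-\eta}\le\delta$. ■

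**Lemma 12** *Suppose that $\|L-T\|\le\varepsilon$. Let $P$ be the orthogonal projection onto the closed span of $\{\phi_i^{\mathbf x}:\lambda_i^{\mathbf x}\le s\}$. Then for every $r>0$,*
$$\|PL^r\|\le(s+\varepsilon)^r+r\kappa^{2r-2}\varepsilon.$$

**Proof** Put $N(a)=\|L^aP\|=\|PL^a\|$. If $0<a\le b$ and $v=\sum_jv_j\phi_j$ has norm at most $1$, Hölder's inequality gives $\sum_j\lambda_j^{2a}v_j^2\le(\sum_j\lambda_j^{2b}v_j^2)^{a/b}$. Letting $v$ run over the unit ball of the range of $P$, we obtain $N(a)\le N(b)^{a/b}$.

For $r\le1$, this and $\|TP\|\le s$ give $N(r)\le N(1)^r\le(s+\varepsilon)^r$.

For $r>1$, since $P$ commutes with $T$, we can write $L^rP=(L^{r-1}P)(TP)+L^{r-1}(L-T)P$. By Young's inequality,
$$N(r)\le sN(r)^{1-1/r}+\kappa^{2r-2}\varepsilon\le\frac{s^r}r+\Big(1-\frac1r\Big)N(r)+\kappa^{2r-2}\varepsilon.$$
Rearranging gives $N(r)\le s^r+r\kappa^{2r-2}\varepsilon$. ■

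**Proof of Theorem 8** We work on the event (10).

*Step 1: the cut.* Let $J=\{i:\lambda_i^{\mathbf x}>s\}$. If $\lambda_p^{\mathbf x}>0$, choose a unit vector $v$ in the span of $\phi_1^{\mathbf x},\dots,\phi_p^{\mathbf x}$ that is orthogonal to $\phi_1,\dots,\phi_{p-1}$. As in the usual proof of Weyl's inequality,
$$\lambda_p^{\mathbf x}\le\langle Tv,v\rangle_K\le\lambda_p+\varepsilon\le\kappa^2t+3\kappa^2t\sqrt\eta\le s.$$
Hence $J\subset\{1,\dots,p-1\}$, which is also clear if $\lambda_p^{\mathbf x}=0$.

Let $\tau=\|Pf_\rho\|_K=(\sum_{i\notin J}a_i^2)^{1/2}$, so that $\tau\le R$. By (3), Lemma 12 and $\varepsilon\le s$,
$$\tau\le R\big\{(8t\sqrt\eta)^r+3r\sqrt{\eta/m}\big\}.$$
Since $\eta>1$ and $1/m\le t\le1$, it follows from the definitions of $\sigma$, $s$ and $\Gamma$ that
$$\sigma^2\le4M^2\Gamma,\qquad\sigma\sqrt s\le4\kappa M\Gamma,\qquad s\tau\le4\kappa^2R(8^r+3r)\Gamma.$$
With (4) and (6), these give
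$$2(1+R)\big(\sigma^2+\sigma\sqrt s+s\tau\big)<\omega\gamma.\tag{11}$$

*Step 2: sparsity.* Let $i\notin J$. Then $\lambda_i^{\mathbf x}\le s$ and $|a_i|\le\tau$, so (10) gives $\sqrt{\lambda_i^{\mathbf x}}\,|S_i^{\mathbf z}|\le\sigma+\sqrt s\,\tau$. By (11) and $\tau\le R$,
$$2\lambda_i^{\mathbf x}|S_i^{\mathbf z}|\le2(\sigma\sqrt s+s\tau)<\omega\gamma,\qquad\lambda_i^{\mathbf x}(S_i^{\mathbf z})^2\le2(\sigma^2+Rs\tau)<\omega\gamma.$$
Theorem 1 and Lemma 7(a) yield $c_i^{\mathbf z}=0$. In particular, this holds for every $i\ge p$.

*Step 3: error.* By Step 2, $f^{\mathbf z}-f_\rho=\sum_{i\in J}(c_i^{\mathbf z}-a_i)\phi_i^{\mathbf x}-Pf_\rho$. For $i\in J$ we have $\lambda_i^{\mathbf x}>s$. Bounding $|c_i^{\mathbf z}-S_i^{\mathbf z}|$ by Lemma 7(b) and $|S_i^{\mathbf z}-a_i|$ by (10), we find
$$\|f^{\mathbf z}-f_\rho\|_K\le\sqrt p\,\Big(C_\Omega\max\Big\{\Big(\frac\gamma s\Big)^{\frac1{2-q}},\frac\gamma s\Big\}+\frac\sigma{\sqrt s}+\tau\Big).$$
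Dividing (11) by $s$ shows that $\sigma/\sqrt s+\tau\le\omega\gamma/s\le C_\Omega\gamma/s$. This proves (7). ■

## References

F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *Journal of Complexity*, 23:52–72, 2007.

G. Blanchard, P. Massart, R. Vert, and L. Zwald. Kernel projection machine: a new tool for pattern recognition. *Advances in Neural Information Processing Systems*, 2004.

G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Foundations of Computational Mathematics*, 18:971–1013, 2018.

L. H. Dicker, D. P. Foster, and D. Hsu. Kernel ridge vs. principal component regression: minimax bounds and adaptability of regularization operators. arXiv:1605.08839, 2016.

J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360, 2001.

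[GFZ] X. Guo, J. Fan, and D. X. Zhou. Sparsity and error analysis of empirical feature-based regularization schemes. *Journal of Machine Learning Research*, 17(89):1–34, 2016.

X. Guo and D. X. Zhou. An empirical feature-based learning algorithm producing sparse approximations. *Applied and Computational Harmonic Analysis*, 32:389–400, 2012.

Z. C. Guo, D. H. Xiang, X. Guo, and D. X. Zhou. Thresholded spectral algorithms for sparse approximations. *Analysis and Applications*, 15:433–455, 2017.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press, 1989.

R. Plato and G. Vainikko. On the regularization of projection methods for solving ill-posed problems. *Numerische Mathematik*, 57:63–79, 1990.

B. Schölkopf, A. Smola, and K. R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, 10:1299–1319, 1998.

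M. Wahl. A note on the prediction error of principal component regression. arXiv:1811.02998, 2018.

L. Zwald and G. Blanchard. On the convergence of eigenspaces in kernel principal component analysis. In *Advances in Neural Information Processing Systems 18*, 1649–1656. MIT Press, 2006.
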